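\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\title{A Total Variation Central Limit Theorem for the\\ Order Statistics of High-Dimensional Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Real}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Tc}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\rm TV}}
\DeclareMathOperator{\Cov}{Cov}

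\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
This paper proves a central limit theorem in total variation for the joint law of the $k$ largest and $k$ smallest coordinates of a normalized sum of $n$ independent random vectors in $\Real^p$. For sub-Weibull vectors satisfying a smoothness condition, the worst-case distance is $\min\{1,\sqrt{k/n}\}$ up to powers of $\log(np)$, for every $k\le p$. Under a finite $q$th envelope moment, the critical size of $k$ is $n^{1-2/q}$ up to logarithms. The Gaussian multiplier bootstrap obeys the same upper bounds, so it calibrates every measurable statistic of these coordinates. After a small Gaussian perturbation, the upper bounds hold with no assumption on smoothness or correlations. The main tool is a Gaussian coupling at nearly the rate $n^{-1/2}$ for polynomial maps of high-dimensional sums.
\end{abstract}

\section{Introduction}
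Inference about a high-dimensional mean usually rests on the extreme coordinates of
\[
 S=\frac1{\sqrt n}\sum_{i=1}^nX_i,
\]
where $X_1,\ldots,X_n$ are independent centered vectors in $\Real^p$. Maximal inequalities describe the size of these coordinates. Worst-case bounds under heavy tails were obtained by \citet{BK} for the maximum and by \citet{Chang} for the Euclidean norm of the $k$ largest absolute coordinates. A test also needs their distribution. For the maximum, $S$ can be replaced by a Gaussian vector $G$ with the same covariance even when $p$ is much larger than $n$; see \citet{CCK17}, \citet{CCK23}, and, for singular covariances, \citet{CCKK26} and \citet{LM26}. For statistics of $k$ coordinates, the bounds of \citet{Zhou} and \citet{Ding} apply to statistics of a prescribed shape, and only when $k$ is at most a small power of $n$.

We ask how many extreme coordinates are jointly approximated by those of $G$, with no restriction on the statistic. For $x\in\Real^p$, let $x_{(1)}\ge\cdots\ge x_{(p)}$ be its sorted coordinates, and put
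\[
 O_k(x)=\big(x_{(1)},\ldots,x_{(k)};\ x_{(p-k+1)},\ldots,x_{(p)}\big),\qquad k\in[p],
\]
with $O_k=O_p$ for $k>p$. For random vectors $Y$ and $Y'$, define
\[
 d_k(Y,Y')=\TV\big(O_k(Y),O_k(Y')\big)
 =\sup_{A\text{ Borel}}\big|\Pb(O_k(Y)\in A)-\Pb(O_k(Y')\in A)\big|.
\]
A bound on $d_k(S,G)$ covers top-$k$ norms, $L$-statistics, spacings and ratios of extreme coordinates, and any rule that chooses among them after seeing $O_k(S)$. For $k=p$ it covers every permutation-invariant statistic.

We take the worst case over the envelope and sub-Weibull classes of \citet{Chang}. For smooth light-tailed data the answer is that $k$ may be almost as large as $n$, and no larger. Sorting is essential here: the unsorted vector can fail to be Gaussian in total variation once $p$ is of order $\sqrt n$.

Throughout, $\Sigma=\Cov(S)$, $G\sim N(0,\Sigma)$, and
\[
 \ell=\log(8np).
\]
The letter $Z$ denotes a standard Gaussian vector independent of everything else, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants that may change from line to line. We do not track the powers of $\ell$.

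\section{Smooth finite-moment envelope classes}\label{sec:moment}
For $q\ge2$ and $B\ge1$, let $\Pc_{n,p}(q,B)$ consist of the product laws $P^n$ of $(X_1,\ldots,X_n)$ with
\begin{equation}\label{eq:class}
 \Eb X_i=0,\qquad \max_{j\le p}\Sigma_{jj}\le1,\qquad \frac1n\sum_{i=1}^n\Eb\norm{X_i}_\infty^q\le B^q.
\end{equation}
If the $X_i$ are discrete and $\Sigma$ is invertible, then $d_k(S,G)=1$. Some smoothness is therefore needed, as in the one-dimensional theorem of \citet{Prokhorov}. For $\gamma\in(0,1]$, call $P^n$ \emph{$\gamma$-smooth} if there are representations in law
\begin{equation}\label{eq:smooth}
 X_i=m_i+V_iU_i\qquad\text{with}\qquad
 \Lambda:=\frac1{3n}\sum_{i=1}^n\Eb V_iV_i^\top\succeq\gamma^2I_p,
\end{equation}
where $U_i$ is uniform on $[-1,1]^p$ and independent of the random pair $(m_i,V_i)\in\Real^p\times\Real^{p\times p}$. Note that $\Lambda\preceq\Sigma$. The matrices $V_i$ may have rank one, and the largest eigenvalue of $\Sigma$ may be of order $p$.

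For example, let $X_i=A_ie_i$ with a random $p\times d$ matrix $A_i$, $d\le p$. Suppose that, given $A_i$, the entries of $e_i$ are independent and each has density at least $b$ on an interval of length $2r$. Splitting off the uniform parts gives \eqref{eq:smooth} with $\Lambda=\frac23br^3n^{-1}\sum_i\Eb A_iA_i^\top$. This includes independent component models, multivariate $t$ laws, and regression scores with random design and continuous errors ($d=1$).

We study the worst-case distance
\[
 \Tc_{n,p,k,q}(\gamma,B)=\sup\Big\{d_k(\mu+S,\mu+G):\ P^n\in\Pc_{n,p}(q,B)\text{ is $\gamma$-smooth},\ \norm{\mu}_\infty\le\ell\Big\}.
\]
The shift $\mu$ is included so that the bounds apply to local power as well as to size.

\begin{theorem}\label{thm:upper}
For all $n,p\ge1$, $k\in[p]$, $q\ge2$, $B\ge1$, and $\gamma\in(0,1]$,
\begin{equation}\label{eq:upper}
 \Tc_{n,p,k,q}(\gamma,B)\le\Big(\frac\ell\gamma\Big)^CB\sqrt{\frac{k}{n^{1-2/q}}}.
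\end{equation}
\end{theorem}

\begin{remark}[Comparison with existing Gaussian approximations]
For sub-exponential data, Theorem~4.1 of \citet{Ding} gives an error $k^2n^{-1/4}$, up to logarithms, for the $k$th largest coordinate. Their Theorem~5.1 gives $k^{7/2}n^{-1/4}$ for monotone quasi-convex functions of the $k$ largest absolute coordinates. These bounds require $k\ll n^{1/8}$ and $k\ll n^{1/14}$. The result of \citet{Zhou} for top-$k$ norms also requires $k\ll n^{1/14}$. Expansions for a single order statistic are given by \citet{SF26}. All of these results concern distribution functions, and they do not assume \eqref{eq:smooth}. Under \eqref{eq:smooth}, Corollary~\ref{cor:weibull} below allows $k=n/\ell^C$ and arbitrary Borel sets. Total variation bounds in fixed dimension can be found in \citet{BC16}. We know of no earlier total variation bound for general dependent coordinates that is logarithmic in $p$, even for $k=1$.
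\end{remark}

\begin{theorem}\label{thm:lower}
There is a universal $\gamma_0>0$ such that, for all $n,p\ge1$, $k\in[p]$, $q\ge2$, $B\ge1$, and $\gamma\le\gamma_0$,
\begin{equation}\label{eq:lower1}
 \Tc_{n,p,k,q}(\gamma,B)\ge c\min\big\{1,\sqrt{k/n}\big\}.
\end{equation}
If moreover $B\ge C\sqrt{\ell+q}$ and $k\ge128\,n^{1-2/q}$, then
\begin{equation}\label{eq:lower2}
 \Tc_{n,p,k,q}(\gamma,B)\ge1/5.
\end{equation}
\end{theorem}

The first bound comes from bounded, skewed, independent coordinates. The second comes from a rare jump shared by all coordinates. For fixed $q$, Theorems~\ref{thm:upper} and \ref{thm:lower} place the critical size of $k$ at $n^{1-2/q}$, up to logarithms. They do not identify the rate below that threshold; for light tails this is done in Section~\ref{sec:weibull}.

We next turn to the Gaussian multiplier bootstrap. Let $\widehat S=n^{-1/2}\sum_ig_i(X_i-\bar X)$, where the $g_i$ are independent standard normal variables, independent of the data. Write $\widehat d_k$ for $d_k$ computed from the conditional law of $\widehat S$ given the data.

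\begin{theorem}\label{thm:bootstrap}
Let $P^n\in\Pc_{n,p}(q,B)$, $\Sigma\succeq\gamma^2I_p$, and $\norm\mu_\infty\le\ell$. Then $\Eb\,\widehat d_k(\mu+\widehat S,\mu+G)$ is at most the right-hand side of \eqref{eq:upper}.
\end{theorem}

This holds although, for $p\ge n$, the bootstrap law is singular with respect to the law of $G$. To see what it gives for testing, let $P^n$ be $\gamma$-smooth and let $\mathcal E$ be the right-hand side of \eqref{eq:upper}. For any real Borel function $T$ of $O_k$, the bootstrap $p$-value $\widehat{\mathsf p}=\Pb(T(\widehat S)\ge T(S)\mid X_1,\ldots,X_n)$ is within $\widehat d_k(\widehat S,G)$ of the $p$-value computed from $G$. Markov's inequality then gives $\Pb(\widehat{\mathsf p}\le\beta)\le\beta+3\sqrt{\mathcal E}$ for every level $\beta$.

\section{Marginal sub-Weibull classes}\label{sec:weibull}
For $\alpha>0$, let $\norm{\xi}_{\psi_\alpha}=\inf\{t>0:\Eb\exp(|\xi/t|^\alpha)\le2\}$. Define $\Tc^{\rm m}_{n,p,k,\psi_\alpha}(\gamma,K)$ in the same way as $\Tc_{n,p,k,q}(\gamma,B)$, with the last condition in \eqref{eq:class} replaced by
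\[
 \max_{i\le n}\max_{j\le p}\norm{X_i(j)}_{\psi_\alpha}\le K.
\]
For this class the upper and lower bounds agree, up to logarithms, at every $k$.

\begin{corollary}\label{cor:weibull}
Let $\gamma\le\gamma_0$ and $K\ge(\log2)^{-1/\alpha}$. There is $C_\alpha$, depending only on $\alpha$, such that for all $n,p\ge1$ and $k\in[p]$,
\[
 c\min\Big\{1,\sqrt{\frac kn}\Big\}\le\Tc^{\rm m}_{n,p,k,\psi_\alpha}(\gamma,K)
 \le C_\alpha K\ell^{1/\alpha}\Big(\frac\ell\gamma\Big)^C\min\Big\{1,\sqrt{\frac kn}\Big\}.
\]
\end{corollary}

With $k=p$, all permutation-invariant statistics of $S$ are approximated by those of $G$ in dimensions up to $n/\ell^C$. This cannot be deduced from a total variation bound for $S$ itself.

\begin{proposition}\label{prop:unsorted}
Let $p\le n$ be a power of two. There is a $2^{-1/2}$-smooth iid law with $\Sigma=I_p$ and $\norm{X_i(j)}_{\psi_1}\le C$ such that $\TV(S,G)\ge c\min\{1,p/\sqrt n\}$.
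\end{proposition}

\section{Classes with unrestricted covariance}\label{sec:general}
We now drop \eqref{eq:smooth}. The data may be discrete and $\Sigma$ may have any rank. The approximation is restored by adding a little independent noise before sorting.

\begin{theorem}\label{thm:noise}
For all $P^n\in\Pc_{n,p}(q,B)$, $\norm\mu_\infty\le\ell$, $k\in[p]$, and $\sigma\in(0,1]$,
\[
 d_k(\mu+S+\sigma Z,\ \mu+G+\sigma Z)\le\Big(\frac\ell\sigma\Big)^CB\sqrt{\frac{k}{n^{1-2/q}}}.
\]
The same bound holds for $\Eb\,\widehat d_k(\mu+\widehat S+\sigma Z,\ \mu+G+\sigma Z)$.
\end{theorem}

The proof shows that, for $x$ in a small cube, the law of $O_k(x+\sigma Z)$ is essentially a Lipschitz function of polylogarithmically many averaged powers of the coordinates of $x$. The Lipschitz constant is about $\sqrt k$. To reach $k\approx n$, these averages must be coupled with an error close to $n^{-1/2}$. The next theorem does this for general polynomials.

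\begin{theorem}\label{thm:poly}
Let $P^n\in\Pc_{n,p}(q,B)$ and let $D\ge C\ell$ be an integer. Suppose that each component of $\Phi:\Real^p\to\Real^L$ is a polynomial of degree at most $D$ whose coefficients have absolute sum at most one. Then $S$ and $G$ can be coupled so that
\[
 \Eb\min\big\{|\Phi(S/D)-\Phi(G/D)|,1\big\}\le(LD)^C\,\frac{B}{n^{1/2-1/q}}.
\]
\end{theorem}

For bounded data, taking $q=\ell$ gives the rate $n^{-1/2}$. The exponent is optimal, as one Rademacher coordinate shows. Lindeberg's method with a smoothed Lipschitz test function gives only $n^{-1/6}$.

\begin{remark}[Relation to earlier techniques]
Martingale embeddings were used for central limit theorems by \citet{EMZ}; ours has the covariance structure of the process of \citet{Eldan}. Lemma~\ref{lem:rip} is the chaining argument of \citet{RV}. Counting zeros of polynomials along Gaussian great circles comes from \citet{Kane}. The expansion in Lemma~\ref{lem:window} follows \citet{Roos} and \citet{HNW}, and moment matching within groups appears in \citet{DP}. Splitting off a smooth component is classical; see \citet{BC16}. The main new estimate is Lemma~\ref{lem:hessian}. It integrates by parts against a bounded rational vector field, and needs no lower bound on the covariance or on the Jacobian of $\Phi$.
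\end{remark}

\appendix
\section{Proofs}
In all proofs of upper bounds, and in Appendix~\ref{app:lemmas}, $\ell$ is any integer with $\ell\ge\max\{\ell_0,\log(8np)\}$, where $\ell_0$ is a sufficiently large universal constant. Passing to the least such integer only changes $C$. We fix $\eps\in[e^{-\ell},1]$ and put $\bar k=64(k+\ell)$. For the theorems we take
\[
 \eps=Bn^{1/q-1/2};
\]
they are trivial if this exceeds one.

Call independent vectors $\xi_i$, at most $n$ in number, \emph{$\eps$-small} if
\[
 \sum_i\Eb\norm{\xi_i}_\infty^2\one\{\norm{\xi_i}_\infty>\eps\}\le\eps^2.
\]
This holds if $\norm{\xi_i}_\infty\le\eps$ for all $i$, or if $\sum_i\Eb\norm{\xi_i}_\infty^q\le\eps^q$. In particular, it holds for $X_i/\sqrt n$. It is preserved by passing to a subfamily or increasing $\eps$.

Let $W=\sum_i\xi_i$ be a sum of centered $\eps$-small vectors with coordinate variances at most $v^2$. Let $W^\circ$ be the centered version of $\sum_i\xi_i\one\{\norm{\xi_i}_\infty\le\eps\}$. Its summands are bounded by $2\eps$. The triangle inequality and Bernstein's inequality give
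\begin{equation}\label{eq:tail}
 \Eb\norm{W-W^\circ}_\infty\le2\eps,\qquad
 \big(\Eb\norm{W^\circ}_\infty^{4\ell}\big)^{1/(4\ell)}\le C(v\sqrt\ell+\eps\ell).
\end{equation}
A centered Gaussian vector with variances at most $v^2$ satisfies the second bound without the term $\eps\ell$. In either case, twice that bound is exceeded with probability at most $e^{-\ell}\le\eps$.

For a covariance matrix $\Sigma$ with diagonal at most one and a symmetric matrix $\Delta$, set
\[
 \norm a_\Sigma=(a^\top\Sigma a)^{1/2},\qquad
 [\Delta]_\Sigma=\sup_{\norm a_1\le1}\frac{|a^\top\Delta a|}{\norm a_\Sigma+\eps}.
\]
This is a norm in $\Delta$. By scaling and polarization, for $\norm a_1\le r$ and $0<\lambda\le1$,
\begin{gather}
 |a^\top\Delta a|\le[\Delta]_\Sigma\,r(\norm a_\Sigma+\eps r),\label{eq:norm1}\\
 \tfrac14\max_{j,l}|\Delta_{jl}|\le[\Delta]_\Sigma\le\eps^{-1}\max_{j,l}|\Delta_{jl}|,\qquad
 [\lambda\Delta]_{\lambda\Sigma}\le[\Delta]_\Sigma.\label{eq:norm2}
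\end{gather}

Call $\Phi:\Real^p\to\Real^L$ \emph{admissible} if each component is a polynomial of degree at most $\ell$ whose coefficients have absolute sum at most one. The next two propositions are general forms of the theorems in Section~\ref{sec:general}. In both, $\Sigma$ is any covariance matrix with diagonal at most one, $G\sim N(0,\Sigma)$, and one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $W$ is a sum of centered $\eps$-small vectors, $\Cov(W)=\Sigma$, and $\kappa=0$;
\item $W\sim N(0,\widetilde\Sigma)$ and $\kappa=[\widetilde\Sigma-\Sigma]_\Sigma$.
\end{enumerate}

\begin{proposition}\label{prop:poly}
Suppose that all coordinates of $W$ and $G$ have variance at most $\ell^{-2}$. For every admissible $\Phi$ there is a coupling with
$\Eb\min\{|\Phi(W)-\Phi(G)|,1\}\le(L\ell)^C(\eps+\kappa)$.
\end{proposition}

\begin{proposition}\label{prop:noise}
For $\norm x_\infty\le2\ell$, $\sigma\in(0,1]$, and $k\ge1$,
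\[
 d_k(x+W+\sigma Z,\ x+G+\sigma Z)\le(\ell/\sigma)^C\sqrt k\,(\eps+\kappa).
\]
\end{proposition}

They are proved in Section~\ref{app:general}, from the lemmas of Appendix~\ref{app:lemmas} alone.

\subsection{Proofs for Section~\ref{sec:moment}}
Smoothness gives $S$ a small conditionally Gaussian component, whose covariance may be singular when $p>n$. The following lemma replaces that covariance by an invertible one.

\begin{lemma}\label{lem:replace}
Let $\Sigma\succeq\gamma^2I_p$, $\norm\mu_\infty\le\ell$, and $\delta=\gamma^2/\ell^3$. Let $\Lambda_0\succeq\nu^2I_p$, $\nu>0$, be deterministic with diagonal at most $\delta^2$. For any random vector $Y$ and random covariance matrix $\widehat\Lambda$, jointly independent of $Z$,
\[
 d_k(Y+\widehat\Lambda^{1/2}Z,\mu+G)\le2d_{\bar k}(Y+\Lambda_0^{1/2}Z,\mu+G)
 +(\ell/\nu)^C\sqrt k\,\big(\eps+\Eb[\widehat\Lambda-\Lambda_0]_{\Lambda_0}\big).
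\]
\end{lemma}

\begin{proof}
Put $h=\gamma^2/\ell^2=\delta\ell$ and $d=d_{\bar k}(Y+\Lambda_0^{1/2}Z,\mu+G)$. Say that $y$ is $(a,R)$-separated if $\norm y_\infty\le R$ and, in case $p\ge2\bar k$, the inequality $y_{(k)}-y_{(\bar k)}>a$ holds for both $y$ and $-y$. This property depends only on $O_{\bar k}(y)$.

Write $G$ as $\gamma Z$ plus an independent Gaussian vector, and condition on the latter. By Lemma~\ref{lem:counts}, $\mu+G$ is $(h,3\ell/2)$-separated outside an event of probability $Ce^{-\ell}$. A centered Gaussian vector with variances at most $2\delta^2$ has sup-norm at most $h/8$ outside an event of probability $e^{-\ell}$. Hence $Y$ is $(h/2,2\ell)$-separated outside an event of probability $d+Ce^{-\ell}$.

Fix such a value $y$ of $Y$ and a value of $\widehat\Lambda$, and put $\kappa=[\widehat\Lambda-\Lambda_0]_{\Lambda_0}$. We claim that
\begin{equation}\label{eq:replace}
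 d_k(y+\widehat\Lambda^{1/2}Z,\ y+\Lambda_0^{1/2}Z)\le(\ell/\nu)^C\sqrt k\,(\eps+\kappa).
\end{equation}
We may assume $\sqrt{\bar k}\,(\eps+\kappa)\le\nu^2/16$, since otherwise the claim is trivial. As $\nu\le\delta$, \eqref{eq:norm2} shows that $\widehat\Lambda$ has diagonal at most $2\delta^2$. Let $I$ index the $\bar k$ largest and $\bar k$ smallest coordinates of $y$, with $I=[p]$ if $p<2\bar k$. By separation, $O_k(y+v)=O_k((y+v)_I)$ whenever $\norm v_\infty\le h/8$. At a cost of $2e^{-\ell}$ we may therefore keep only the coordinates in $I$.

If $a$ is supported on $I$, then $\norm a_1\le\sqrt{2\bar k}\,\norm a_{\Lambda_0}/\nu$. So \eqref{eq:norm1} gives $|a^\top(\widehat\Lambda-\Lambda_0)a|\le\norm a_{\Lambda_0}^2/2$. With $\sigma^2=\nu^2/2$, the principal submatrices satisfy
\[
 \widehat\Lambda_{I}-\sigma^2I_{|I|}\succeq0,\qquad (\Lambda_0)_I-\sigma^2I_{|I|}\succeq\tfrac12(\Lambda_0)_I.
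\]
The difference of the two left-hand sides has norm $[\,\cdot\,]$ at most $\sqrt2\kappa$ relative to the second of them. Case (ii) of Proposition~\ref{prop:noise}, in dimension $|I|$, now proves \eqref{eq:replace}. Average over $(Y,\widehat\Lambda)$, and use the triangle inequality together with $d_k\le d_{\bar k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta=\gamma^2/\ell^3$. Let $\tilde g$ be a standard normal variable conditioned on $[-1/\delta,1/\delta]$, and let $\vartheta$ be its variance. The density of $\delta\tilde g$ is supported on $[-1,1]$ and is at most $1/(2\delta)$. We can thus realize \eqref{eq:smooth}, independently over $i$, with
\[
 U_i(j)=\chi_{ij}\,\delta\tilde g_{ij}+(1-\chi_{ij})U'_{ij},\qquad \chi_{ij}\sim{\rm Bernoulli}(\delta).
\]
Here all variables on the right are independent of each other and of the pairs $(m_i,V_i)$. Let $\mathcal F$ be generated by all variables other than the $\tilde g_{ij}$, and put
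\[
 X_i'=\Eb(X_i\mid\mathcal F),\quad S'=\frac1{\sqrt n}\sum_iX_i',\quad y_i=\frac{X_i-X_i'}{\sqrt n},\quad
 \widehat\Lambda=\frac{\delta^2}n\sum_iV_i\,{\rm diag}(\chi_{i1},\ldots,\chi_{ip})V_i^\top.
\]
By Jensen's and Minkowski's inequalities for the $q$th moment, the $X_i'/\sqrt n$ are $\eps$-small and the $y_i$ are $2\eps$-small. Also $\Eb(\sum_iy_iy_i^\top\mid\mathcal F)=\vartheta\widehat\Lambda$. Set
\[
 \Lambda_0=\Cov(S-S')=3\vartheta\delta^3\Lambda,\qquad \nu^2=\delta^3\gamma^2.
\]
Then $\Sigma=\Cov(S')+\Lambda_0$, $\Lambda_0\succeq\nu^2I_p$, and $\Lambda_0$ has diagonal at most $3\delta^3\le\delta^2$.

Replacing every $\tilde g_{ij}$ by an unconditioned normal variable turns $S$ into $S'+\widehat\Lambda^{1/2}Z$. Since $1/\delta\ge\ell^3$, the total variation cost is at most $2np\,e^{-1/(2\delta^2)}\le\eps$. For the same reason, $1-\vartheta\le e^{-3\ell}$. Jensen's inequality, Lemma~\ref{lem:rip} and \eqref{eq:norm2} give
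\[
 \Eb[\widehat\Lambda-\Lambda_0]_{\Lambda_0}
 \le\Eb[\vartheta\widehat\Lambda-\Lambda_0]_{\Lambda_0}+\frac{1-\vartheta}\eps\,\Eb\,{\rm tr}\,\widehat\Lambda\le C\ell^5\eps.
\]
Next write $N(0,\Lambda_0)$ as the law of $G_0+\nu Z$ with $G_0$ Gaussian. Condition on $x=\mu+G_0$, which satisfies $\norm x_\infty\le2\ell$ outside an event of probability $e^{-\ell}$. Case (i) of Proposition~\ref{prop:noise}, applied to $S'$, gives
\[
 d_{\bar k}(\mu+S'+\Lambda_0^{1/2}Z,\ \mu+G)\le(\ell/\nu)^C\sqrt{\bar k}\,\eps.
\]
Lemma~\ref{lem:replace} with $Y=\mu+S'$ completes the proof, since $\bar k\le128k\ell$ and $1/\nu\le(\ell/\gamma)^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\zeta=\chi-1/3+U/3$, where $\chi\sim{\rm Bernoulli}(1/3)$ and $U$ is independent and uniform on $[-1,1]$. Then $|\zeta|\le1$, $\Eb\zeta=0$ and $\Eb\zeta^3\ne0$. Let the $X_i(j)$ be iid copies of $b\zeta$, with $b\in(0,1)$ to be chosen. This law belongs to $\Pc_{n,p}(q,1)$ and is $(b/\sqrt{27})$-smooth. For a small universal $t>0$,
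\[
 \Eb e^{\mathrm itS(1)/b}=\exp\Big\{-\frac{t^2}2\Eb\zeta^2-\frac{\mathrm it^3}{6\sqrt n}\Eb\zeta^3+O(t^4/n)\Big\}.
\]
So $|\Eb\sin(tS(1)/b)|\ge c/\sqrt n$, whereas $\Eb\sin(tG(1)/b)=0$. By Lemma~\ref{lem:product}, the sorted first $k$ coordinates of $S$ and $G$ are at total variation distance at least $c\min\{1,\sqrt{k/n}\}$, with $c$ independent of $b$.

Take $\mu(j)=\ell$ for $j\le k$ and $\mu(j)=-\ell$ otherwise. For both $\mu+S$ and $\mu+G$, the first $k$ coordinates are the $k$ largest outside an event of probability $2p\,e^{-\ell^2/(2b^2)}$. For a small universal $b$, this is at most $c/(4\sqrt n)$. This proves \eqref{eq:lower1} with $\gamma_0=b/\sqrt{27}$.

For \eqref{eq:lower2}, take $\mu=0$ and $X_i=Z_i/\sqrt2+\zeta_i(1,\ldots,1)^\top$. Here $Z_i$ is standard Gaussian, and $\zeta_i$ independently equals $\pm n^{1/q}$ with probability $1/(4n)$ each and is zero otherwise. Then \eqref{eq:class} holds with $B=C\sqrt{\ell+q}$. A standard normal variable is a uniform variable on $[-1,1]$ times an independent chi variable with three degrees of freedom, so the law is $2^{-1/2}$-smooth.

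Let $T(x)=k^{-1}\sum_{j\le k}x_{(j)}$, $\tau=n^{1/q-1/2}$, and $A=\{x:|T(x)-\Eb T(Z/\sqrt2)|\le\tau/8\}$. By the Gaussian Poincar\'e inequality, $T(Z/\sqrt2)$ has variance at most $1/(2k)$. All $\zeta_i$ vanish with probability at least $1/2$, and $k\tau^2\ge128$. Chebyshev's inequality therefore gives $\Pb(S\in A)\ge3/8$. On the other hand, $T(G)$ is distributed as $T(Z/\sqrt2)$ plus an independent $N(0,\tau^2/2)$ variable. Hence $\Pb(G\in A)\le1/(4\sqrt\pi)<3/8-1/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bootstrap}]
Given the data, $\widehat S\sim N(0,\widehat\Sigma)$ with $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top-\bar X\bar X^\top$. Symmetrization gives $\Eb\norm{\bar X}_\infty^2\le C\ell B^2/n\le C\ell\eps^2$. By Lemma~\ref{lem:rip} and \eqref{eq:norm2},
\begin{equation}\label{eq:sample}
 \Eb[\widehat\Sigma-\Sigma]_\Sigma\le C\ell^5\eps.
\end{equation}
Condition on the data, and apply Lemma~\ref{lem:replace} with
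\[
 Y=\mu+\sqrt{1-\delta^2}\,\widehat S,\qquad\widehat\Lambda=\delta^2\widehat\Sigma,\qquad\Lambda_0=\delta^2\Sigma,\qquad\nu=\delta\gamma.
\]
Bound its first term as in the proof of Theorem~\ref{thm:upper}, now using case (ii) of Proposition~\ref{prop:noise} for the covariances $(1-\delta^2)\widehat\Sigma$ and $(1-\delta^2)\Sigma$. In view of \eqref{eq:norm2}, this gives
$\widehat d_k(\mu+\widehat S,\mu+G)\le(\ell/\gamma)^C\sqrt k\,(\eps+[\widehat\Sigma-\Sigma]_\Sigma)$. Now use \eqref{eq:sample}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:weibull}}

\begin{proof}[Proof of Corollary~\ref{cor:weibull}]
Take $q=\log(8np)$. Then $n^{1/q}\le e$ and
\[
 (\Eb\norm{X_i}_\infty^q)^{1/q}\le p^{1/q}\max_j(\Eb|X_i(j)|^q)^{1/q}\le C_\alpha Kq^{1/\alpha}.
\]
The upper bound follows from Theorem~\ref{thm:upper}. The law used for \eqref{eq:lower1} has coordinates bounded by one, so it belongs to the present class.
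\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unsorted}]
Let $H$ be a $p\times p$ Hadamard matrix and $X_i=(He_i+Z_i)/\sqrt2$. Here $Z_i$ is standard Gaussian, and $e_i$ has independent centered Poisson$(1/p)$ entries. Then $\Sigma=I_p$, and the Gaussian part gives the smoothness. The $\psi_1$ bound holds because $\norm{He_i}_\infty\le\norm{e_i}_1$ is at most one plus a Poisson$(1)$ variable.

Put $\lambda=n/p\ge1$ and $u=(2\lambda)^{-1/2}$. The coordinates of $p^{-1/2}H^\top S$ are iid, and their characteristic function at $1$ is $\exp\{\lambda(e^{\mathrm iu}-1-\mathrm iu)-1/4\}$. This has modulus at least $e^{-1/2}$ and argument $\lambda(\sin u-u)\in[-1,-c\lambda^{-1/2}]$. Apply Lemma~\ref{lem:product} with $f=\sin$ and $m=p$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Theorems~\ref{thm:noise} and \ref{thm:poly}]
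Theorem~\ref{thm:noise} follows from the two cases of Proposition~\ref{prop:noise} and from \eqref{eq:sample}. Theorem~\ref{thm:poly} is case (i) of Proposition~\ref{prop:poly} with $\ell=D$ and $W=S/D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
We may assume $\eps\le\ell^{-2}$. The moment bound in \eqref{eq:tail} and its Gaussian counterpart are then at most $1/10$. If $\zeta$ is a sum of three nonnegative variables with $L_{4\ell}$ norms at most $1/10$, then
\begin{equation}\label{eq:zeta}
 \Eb\,\zeta^{4\ell}\one\{\zeta>1\}\le e^{-\ell}\le1/n.
\end{equation}
In Steps 1 and 2 we bound the $1$-Wasserstein distance between $\Phi(W)$ and $\Phi(G)$. By Kantorovich duality it suffices to bound $|\Eb\psi(W)-\Eb\psi(G)|$ for $\psi=\varphi\circ\Phi$ with $\varphi$ $1$-Lipschitz. Convolving $\varphi$ with $N(0,\eps^2I_L)$ changes it by at most $\eps\sqrt L$. So we may assume that $\varphi$ is smooth and $\norm{\nabla^2\varphi}_{\rm op}\le1/\eps$, as required in Lemma~\ref{lem:hessian}.

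\emph{Step 1: case (ii).} Take $W$ and $G$ independent. Gaussian interpolation gives
\[
 \Eb\psi(W)-\Eb\psi(G)=\frac12\int_0^1\Eb\ip{\widetilde\Sigma-\Sigma}{\nabla^2\psi(\sqrt{1-\tau}\,W+\sqrt\tau\,G)}\,d\tau.
\]
Apply Lemma~\ref{lem:hessian} conditionally on $W$, with covariance $\tau\Sigma$. Since $[\widetilde\Sigma-\Sigma]_{\tau\Sigma}\le\tau^{-1/2}\kappa$, \eqref{eq:zeta} bounds the integral in absolute value by $(L\ell)^C\kappa$.

\emph{Step 2: centered summands bounded by $2\eps$.} Here $W=\sum_i\xi_i$, $\norm{\xi_i}_\infty\le2\eps$ and $\Cov(W)=\Sigma$. We may assume that each $\xi_i$ has finite support. Indeed, replace $\xi_i$ by its conditional expectations on finite partitions of vanishing mesh, which preserves the bounds on sizes and variances, and pass to the limit.

Independently for each $i$, let $\pi^i_t$ be the neutral Wright--Fisher diffusion on the probability measures on the support of $\xi_i$, started at the law of $\xi_i$ \citep[Chapters 8 and 10]{EK}. It is a continuous martingale with covariations
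\[
 d\ip{\pi^i(v)}{\pi^i(v')}_t=\big\{\pi^i_t(v)\one\{v=v'\}-\pi^i_t(v)\pi^i_t(v')\big\}\,dt.
\]
Let $a^i_t$ and $A^i_t$ be the mean and covariance of $\pi^i_t$. Then $a^i_t$ is a martingale with covariation $A^i_t\,dt$. Since $A^i_t+a^i_ta^{i\top}_t$ is linear in $\pi_t^i$, it is also a martingale. Hence $\frac d{dt}\Eb A^i_t=-\Eb A^i_t$, and $\sum_i\Eb A^i_t=e^{-t}\Sigma$. Put
\[
 W_t=\sum_ia^i_t,\qquad\Delta_t=\sum_iA^i_t-e^{-t}\Sigma.
\]
For fixed $t$, drawing $\xi_i$ from $\pi^i_t$ recovers the original law of the summands. In this realization, $W_t$ is a conditional expectation of $W$ and $\Eb|W-W_t|^2\le pe^{-t}$. The vectors $y_i=\xi_i-a^i_t$ are independent and bounded by $4\eps$, and $\Eb(y_iy_i^\top\mid\pi_t^i)=A^i_t$. Jensen's inequality and Lemma~\ref{lem:rip} give
\begin{equation}\label{eq:Delta}
 \Eb[\Delta_t]_{e^{-t}\Sigma}\le C\ell^5\eps.
\end{equation}
By \eqref{eq:norm2}, we also have $[\Delta_t]_{e^{-t}\Sigma}\le8n\eps$ almost surely.

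Take $G$ independent of the diffusions and $T=3\ell$. It\^o's formula for $(t,x)\mapsto\Eb\psi(x+e^{-t/2}G)$ yields
\[
 \Eb\psi(W_T+e^{-T/2}G)-\Eb\psi(G)=\frac12\int_0^T\Eb\ip{\Delta_t}{\nabla^2\psi(W_t+e^{-t/2}G)}\,dt.
\]
Let $\zeta=\norm{W_t}_\infty+\norm G_\infty+\norm{G'}_\infty$, with $G'$ an independent copy of $G$. By Lemma~\ref{lem:hessian}, applied conditionally on the diffusions, the integrand is at most
\[
 (L\ell)^C\,\Eb\big\{[\Delta_t]_{e^{-t}\Sigma}(1\vee\zeta)^{4\ell}\big\}\le(L\ell)^C(C\ell^5\eps+8\eps)
\]
in absolute value. Here we used \eqref{eq:Delta} on $\{\zeta\le1\}$ and \eqref{eq:zeta} on $\{\zeta>1\}$. Finally,
\begin{equation}\label{eq:lip}
 |\Phi(x)-\Phi(x')|\le\sqrt L\,\ell\,(1\vee\norm x_\infty\vee\norm{x'}_\infty)^\ell\norm{x-x'}_\infty.
\end{equation}
So Cauchy--Schwarz and \eqref{eq:zeta} give $|\Eb\psi(W)-\Eb\psi(W_T+e^{-T/2}G)|\le C\ell\sqrt{Lp}\,e^{-T/2}\le C\ell\sqrt L\,\eps$.

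\emph{Step 3: case (i).} Step 2 applies to $W^\circ$ and $G^\circ\sim N(0,\Cov(W^\circ))$. With $\xi_i^\bullet=\xi_i\one\{\norm{\xi_i}_\infty>\eps\}$,
\[
 \Sigma-\Cov(W^\circ)=\sum_i\big\{\Eb\xi_i^\bullet\xi_i^{\bullet\top}+(\Eb\xi_i^\bullet)(\Eb\xi_i^\bullet)^\top\big\}.
\]
This matrix is positive semidefinite with diagonal at most $2\eps^2$. So we can arrange $\Eb\norm{G-G^\circ}_\infty\le C\eps\sqrt\ell$. By \eqref{eq:tail} and Markov's inequality, $W,W^\circ,G,G^\circ$ all lie in $[-1,1]^p$ outside an event of probability $C\eps\sqrt\ell$. Glue the three couplings and apply \eqref{eq:lip} to the pairs $(W,W^\circ)$ and $(G,G^\circ)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Put $h=\sigma^2/\ell^2$ and $M=\lceil8\ell^2/h^2\rceil$. We may assume $\eps+\kappa\le M^{-2}$. We first write $W=\sum_{b\le M}W_b$ and $G=\sum_{b\le M}G_b$ as sums of independent blocks with coordinate variances at most $2/M$.

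In case (ii), take iid Gaussian blocks; by \eqref{eq:norm2}, $\widetilde\Sigma$ has diagonal at most $2$. In case (i), assign each summand to a uniformly random block. The variance of one coordinate of one block is then a sum of independent terms in $[0,2\eps^2]$, with mean at most $1/M$. By Chernoff's inequality it exceeds $2/M$ with probability at most $\exp\{-1/(6M\eps^2)\}<1/(pM)$. Fix an assignment for which this never happens, and let $G_b\sim N(0,\Cov(W_b))$.

The vectors $2W_b/h$ and $2G_b/h$ have variances at most $\ell^{-2}$. Proposition~\ref{prop:poly} applies to them, with $2\eps/h$ in place of $\eps$ in case (i), and with no increase in $\kappa$ in case (ii). By \eqref{eq:tail}, they lie in $[-1,1]^p$ outside an event of probability $C\eps/h$.

Now replace $W_b$ by $G_b$, one block at a time. At step $b$, condition on
\[
 x_b=x+\sum_{b'<b}G_{b'}+\sum_{b'>b}W_{b'}.
\]
By \eqref{eq:tail}, $\norm{x_b}_\infty\le3\ell$ outside an event of probability $C\eps$. For such $x_b$, let $\Phi$ be the map given by Lemma~\ref{lem:local}, and couple $2W_b/h$ with $2G_b/h$ by Proposition~\ref{prop:poly}. Averaging the bound of Lemma~\ref{lem:local} over this coupling gives
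\[
 d_k(x_b+W_b+\sigma Z,\ x_b+G_b+\sigma Z)\le(\ell/\sigma)^C\sqrt k\,(\eps+\kappa).
\]
Average over $x_b$ and sum over the $M\le9\ell^6/\sigma^4$ blocks.
\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:rip}
Let $y_i$ be $4\eps$-small, and suppose that $\Sigma=\sum_i\Eb y_iy_i^\top$ has diagonal at most one. Then $\Eb[\sum_iy_iy_i^\top-\Sigma]_\Sigma\le C\ell^5\eps$.
\end{lemma}

\begin{proof}
Put $y_i'=y_i\one\{\norm{y_i}_\infty\le4\eps\}$ and $\Delta=\sum_i(y_i'y_i'^\top-\Eb y_i'y_i'^\top)$. By \eqref{eq:norm2}, the discarded part contributes at most $32\eps$. For $r\ge\eps$, let
\[
 T_r=\{a:\norm a_1\le1,\ \norm a_\Sigma\le r\},\qquad D_r=\sup_{a\in T_r}|a^\top\Delta a|.
\]
Symmetrize with independent signs $s_i$. Given the $y_i'$, the process $a\mapsto\sum_is_i\ip a{y_i'}^2$ on $T_r$ is sub-Gaussian for the metric
\[
 2(D_r+r^2)^{1/2}\max_i|\ip{a-a'}{y_i'}|.
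\]
Let $N(u)$ be the covering number of the unit $\ell_1$ ball at radius $u\eps$ in the seminorm $\max_i|\ip\cdot{y_i'}|$, for $u\le8$. By Maurey's sampling argument, each point of the ball is within $u\eps$ of an average of $\lceil C\ell/u^2\rceil$ vectors, each of which is zero or a signed coordinate vector. Together with the volume bound, this gives
\[
 \log N(u)\le C\min\{\ell^2/u^2,\ p\log(1+8/u)\}.
\]
Splitting the integral at $u=1/p$ shows that $\int_0^8\sqrt{\log N(u)}\,du\le C\ell^2$. Dudley's inequality gives $\Eb D_r\le C\ell^2\eps(\Eb D_r+r^2)^{1/2}$, and hence $\Eb D_r\le C\ell^4\eps r$. Finally, $[\Delta]_\Sigma\le2\sum_rD_r/r$, where $r$ runs over the at most $C\ell$ values $\eps,2\eps,4\eps,\ldots$ not exceeding $2$.
\end{proof}

\begin{lemma}[Hessian bound]\label{lem:hessian}
Let $\Phi:\Real^p\to\Real^L$ be admissible. Let $\varphi:\Real^L\to\Real$ be smooth with $|\nabla\varphi|\le1$ and $\norm{\nabla^2\varphi}_{\rm op}\le1/\eps$, and put $\psi=\varphi\circ\Phi$. Let $G,G'$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ has diagonal at most one. For every $x\in\Real^p$ and symmetric $\Delta$,
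\[
 |\Eb\ip\Delta{\nabla^2\psi(x+G)}|\le(L\ell)^C[\Delta]_\Sigma\,\Eb\,\mathsf m^4,\qquad
 \mathsf m=\big\{1\vee(\norm x_\infty+\norm G_\infty+\norm{G'}_\infty)\big\}^\ell.
\]
\end{lemma}

\begin{proof}
Assume $[\Delta]_\Sigma=1$. Write $G=\Sigma^{1/2}g$ and $G'=\Sigma^{1/2}g'$ with $g,g'$ standard Gaussian, and put $g_\theta=g\cos\theta+g'\sin\theta$. Let $A\in\Real^{L\times p}$ be the Jacobian of $\Phi$ and $H=(\nabla^2\varphi)\circ\Phi$. We evaluate both at $x+\Sigma^{1/2}g$ and regard them as functions of $g$. The rows of $A$ have $\ell_1$ norm at most $\ell\mathsf m$, and the entries of each $\nabla^2\Phi_r$ have absolute sum at most $\ell^2\mathsf m$. These bounds, and the pointwise bounds derived from them, also hold at every $g_\theta$ with the same $\mathsf m$.

By the chain rule,
\[
 \ip\Delta{\nabla^2\psi}=\sum_{r=1}^L(\partial_r\varphi)(\Phi)\ip\Delta{\nabla^2\Phi_r}+\ip HE,\qquad E=A\Delta A^\top.
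\]
By \eqref{eq:norm2}, the sum over $r$ is at most $4\sqrt L\,\ell^2\mathsf m$ in absolute value. It remains to treat $\ip HE$.

\emph{Step 1: a bounded vector field.} Put $J=A\Sigma^{1/2}$ and $\Gamma=JJ^\top+\eps^2I_L$. Let $R$ be the unique solution of
\[
 \Gamma R+R\Gamma=E;
\]
it is symmetric. For a unit vector $z\in\Real^L$ we have $\norm{A^\top z}_1\le\sqrt L\,\ell\mathsf m$. So \eqref{eq:norm1} gives
\[
 |z^\top Ez|\le L\ell^2\mathsf m^2(|J^\top z|+\eps)\le L\ell^2\mathsf m^2(2z^\top\Gamma z)^{1/2}.
\]
Work in an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\lambda_r$. Polarization gives $|E_{rs}|\le L\ell^2\mathsf m^2(\lambda_r+\lambda_s)^{1/2}$, while $R_{rs}=E_{rs}/(\lambda_r+\lambda_s)$. Therefore
\begin{equation}\label{eq:field}
 \norm{RJ}_{\rm HS}^2+\eps^2\norm R_{\rm HS}^2=\norm{R\Gamma^{1/2}}_{\rm HS}^2\le(L^2\ell^2\mathsf m^2)^2.
\end{equation}
Return to the standard basis. Let $f_r(g)=(\partial_r\varphi)(\Phi(x+\Sigma^{1/2}g))$, and let $w_r(g)\in\Real^p$ be the $r$th row of $RJ$. The $r$th row of $HJ$ is $\nabla f_r$, so
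\[
 \ip HE=2\,{\rm tr}(H\Gamma R)=2\eps^2\ip HR+2\sum_{r=1}^L\ip{\nabla f_r}{w_r}.
\]
By \eqref{eq:field}, $2\eps^2|\ip HR|\le2L^{5/2}\ell^2\mathsf m^2$. Fix $r$ and write $f=f_r$, $w=w_r$. It remains to bound $\Eb\ip{\nabla f}w$, where
\begin{equation}\label{eq:fw}
 |f|\le1,\qquad|\nabla f|\le\sqrt L\,\ell\mathsf m/\eps,\qquad|w|\le L^2\ell^2\mathsf m^2.
\end{equation}

\emph{Step 2: variation along circles.} The equation for $R$ is an invertible linear system with $L^2$ unknowns. Its coefficients and right-hand side are polynomials in $g$ of degree at most $2\ell$. By Cramer's rule, $\theta\mapsto w(g_\theta)$ is a vector-valued trigonometric polynomial divided by a nonvanishing scalar one, both of degree at most $N=3\ell L^2$.

This curve lies in a subspace of dimension at most $2N+1$. Each of its coordinates in an orthonormal basis of that subspace is either constant or takes every value at most $2N$ times on $[0,2\pi)$. So the length of the curve is at most $4N(2N+1)L^2\ell^2\mathsf m^2$. The law of $(g_\theta,\frac d{d\theta}g_\theta)$ does not depend on $\theta$, so neither does the expected speed. Hence
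\begin{equation}\label{eq:variation}
 \Eb|w(g_\theta)-w(g)|\le\mathsf K\theta\quad(\theta\ge0),\qquad\text{where }\mathsf K=(L\ell)^C\,\Eb\,\mathsf m^4.
\end{equation}

\emph{Step 3: integration by parts at dyadic scales.} Let $P_t$ be the Ornstein--Uhlenbeck semigroup, so that $P_tF(g)=\Eb\{F(g_{\theta(t)})\mid g\}$ with $\theta(t)=\arccos e^{-t}$. Gaussian integration by parts and $|f|\le1$ give $|P_t\nabla f|\le1/\sin\theta(t)$ everywhere. With $t_i=2^{-i}$ and $t_*=t_{6\ell}$, write
\[
 w=P_1w+\sum_{i=1}^{6\ell}P_{t_i}(w-P_{t_i}w)+(w-P_{t_*}w).
\]
Pair this with $\nabla f$, take expectations, and use the self-adjointness of $P_t$. The first term contributes at most $2\Eb|w|\le\mathsf K$. By \eqref{eq:variation}, each term of the sum contributes at most $\mathsf K\theta(t_i)/\sin\theta(t_i)\le2\mathsf K$. For the last term, put $\theta=\theta(t_*)$ and $\omega=|w(g)-w(g_\theta)|$. By \eqref{eq:fw} and \eqref{eq:variation}, it contributes at most
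\[
 \Eb|\nabla f|\,\omega\le(\Eb|\nabla f|^2\omega)^{1/2}(\Eb\omega)^{1/2}\le\mathsf K\sqrt\theta/\eps\le C\mathsf K,
\]
because $\sqrt\theta\le C2^{-3\ell/2}\le C\eps$. Thus $|\Eb\ip{\nabla f}w|\le C\ell\mathsf K$.
\end{proof}

\begin{lemma}\label{lem:counts}
Let $\norm x_\infty\le3\ell$, $\sigma\in(0,1]$, $h=\sigma^2/\ell^2$, and $p\ge2\bar k$. Define $\theta$ by $\sum_j\Pb(x(j)+\sigma Z(j)>\theta)=\bar k/4$. If $\norm v_\infty\le2h$, then replacing $x$ by $x+v$ changes each term of this sum by a factor in $[1/2,2]$. Moreover, with probability at least $1-2e^{-\ell}$, the number of coordinates of $x+v+\sigma Z$ above $\theta$ lies in $[k,\bar k)$. In particular,
\[
 \Pb\big\{(x+\sigma Z)_{(k)}-(x+\sigma Z)_{(\bar k)}>h\big\}\ge1-4e^{-\ell}.
\]
\end{lemma}

\begin{proof}
The average of the $p$ probabilities lies in $[1/p,1/8]$, so $|\theta|\le4\ell$. The standard normal hazard rate at $y$ is at most $1+|y|$. Thus, for $|u|\le3\ell+1$, the logarithmic derivative of $u\mapsto\Pb(u+\sigma Z(1)>\theta)$ lies in $[0,9\ell/\sigma^2]$. This proves the first claim. The count is therefore a sum of independent indicators with mean in $[\bar k/8,\bar k/2]$. By Chernoff's inequality it leaves $[k,\bar k)$ with probability at most $e^{-\bar k/64}+e^{-\bar k/6}$. For the last claim, take $v=0$ and $v=(h,\ldots,h)$.
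\end{proof}

\begin{lemma}[Unordered samples]\label{lem:window}
Let $\rho_z$, $z\in\mathbb C$, be functions on a measure space that are pointwise entire in $z$ and are positive probability densities for $z\in[-1,1]$. Suppose that $b\le1/8$ and
\[
 \int\frac{|\rho_z-\rho_y|^2}{\rho_y}\le b^2\qquad\text{for }|z|\le3,\ y\in[-1,1].
\]
For $u\in[-1,1]^m$, let $Q_u$ be the law of independent draws from $\rho_{u_1},\ldots,\rho_{u_m}$, listed in uniformly random order. Then, for $u,u'\in[-1,1]^m$,
\[
 \TV(Q_u,Q_{u'})\le Cb\sqrt m\,\eta,\qquad\eta=\sum_{d\ge1}3^{-d}\Big|\frac1m\sum_{j=1}^m\big\{u_j^d-(u'_j)^d\big\}\Big|.
\]
\end{lemma}

\begin{proof}
We may assume $\omega:=b\sqrt m\,\eta\le1/16$. Put $\bar\rho=m^{-1}\sum_j\rho_{u_j}$ and $F(z)=\rho_z/\bar\rho-1$, so that $\sum_jF(u_j)=0$. By joint convexity of $(s,t)\mapsto|s|^2/t$, we have $\norm{F(z)}\le b$ in the complex space $L_2(\bar\rho)$ for $|z|\le3$. Being bounded and pointwise holomorphic, $F$ is holomorphic on $|z|<3$ as a map into this space.

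Multiply symmetric functions of several variables by symmetrizing their tensor product. This product is commutative and associative, and the $L_2$ norms are submultiplicative for it. Let $e_s(u)$ be the $s$th elementary symmetric polynomial in $F(u_1),\ldots,F(u_m)$, a symmetric function of $s$ variables. Expanding the product density and averaging over orderings gives
\[
 \frac{dQ_u}{d\bar\rho^{\otimes m}}(y)=\sum_{s=0}^m\binom ms^{-1}\sum_{T\subseteq[m],\,|T|=s}e_s(u)(y_T).
\]
The same formula holds for $u'$, with the same $F$ and $\bar\rho$. Since $F$ has mean zero at points of $[-1,1]$, terms with different $T$ are orthogonal. Hence
\begin{equation}\label{eq:chisq}
 4\,\TV(Q_u,Q_{u'})^2\le\sum_{s=1}^m\binom ms^{-1}\norm{e_s(u)-e_s(u')}^2.
\end{equation}

Fix $s\in[m]$ and put $\zeta=4\sqrt{s/m}$, so that $b\zeta\le1/2$. The formal sums $f=\sum_{r\ge0}f_r$, with $f_r$ symmetric in $r$ variables and $\norm f_\zeta=\sum_r\zeta^r\norm{f_r}<\infty$, form a commutative Banach algebra. In it,
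\[
 \sum_re_r(u)=\exp\mathcal L(u),\qquad\mathcal L(u)=\sum_j\log(1+F(u_j)).
\]
The linear terms of $\mathcal L(u)$ cancel, so $\norm{\mathcal L(u)}_\zeta\le mb^2\zeta^2\le s/4$. The map $z\mapsto\log(1+F(z))$ is holomorphic and has norm at most $2b\zeta$ on $|z|<3$. Its $d$th Taylor coefficient thus has norm at most $2b\zeta3^{-d}$, and
\[
 \norm{\mathcal L(u)-\mathcal L(u')}_\zeta\le2b\zeta m\eta=8\omega\sqrt s\le s/2.
\]
It follows that $\zeta^s\norm{e_s(u)-e_s(u')}\le8\omega\sqrt s\,e^{3s/4}$. Since $\binom ms\ge(m/s)^s$, the $s$th term of \eqref{eq:chisq} is at most $64\omega^2s(e^{3/4}/4)^{2s}$. These bounds sum to at most $C\omega^2$.
\end{proof}

\begin{lemma}[Reduction to polynomials]\label{lem:local}
Let $\norm x_\infty\le3\ell$, $\sigma\in(0,1]$, and $h=\sigma^2/\ell^2$. There is an admissible $\Phi$ with $L\le7\ell^2/h$ such that, for all $v,v'\in[-1,1]^p$,
\[
 d_k\Big(x+\frac h2v+\sigma Z,\ x+\frac h2v'+\sigma Z\Big)\le(\ell/\sigma)^C\sqrt k\,\big(\min\{|\Phi(v)-\Phi(v')|,1\}+e^{-\ell}\big).
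\]
\end{lemma}

\begin{proof}
For $t\in h\mathbb Z$, let $I_t=\{j:-h/2\le x(j)-t<h/2\}$ and $m_t=|I_t|$. At most $7\ell/h$ of these groups are nonempty, and we consider only those. For $j\in I_t$, put $u_j(v)=(x(j)-t)/h+v(j)/2\in[-1,1]$. Then $x(j)+hv(j)/2=t+hu_j(v)$. The polynomials
\[
 \Phi_{t,d}(v)=\frac1{m_t}\sum_{j\in I_t}u_j(v)^d,\qquad1\le d\le\ell,
\]
form an admissible map.

We now censor the coordinates that are not extreme. If $p<2\bar k$, let $\mathcal I=\varnothing$. Otherwise let $\mathcal I=[\theta_-,\theta_+]$, where $\theta_+$ and $-\theta_-$ are the thresholds of Lemma~\ref{lem:counts} for $x$ and $-x$. Replace every observation in $\mathcal I$ by a single symbol. By that lemma, for either shift, $O_k$ can be read from the unordered censored groups outside an event of probability $4e^{-\ell}$. Let $\bar\pi_t$ be the average over $j\in I_t$ of $\Pb(x(j)+\sigma Z(j)\notin\mathcal I)$. In both cases, $\sum_tm_t\bar\pi_t\le2\bar k$.

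Fix $t$. Let $\rho_z$ be the density of the censored $N(t+hz,\sigma^2)$ law, continued analytically in $z$. Fix $y\in[-1,1]$ and $|z|\le3$. With $g$ standard normal, put
\[
 w=\frac{(z-y)h}\sigma,\qquad F=e^{wg-w^2/2}-1,\qquad \Omega=\{t+hy+\sigma g\notin\mathcal I\},\qquad\pi=\Pb(\Omega).
\]
Lemma~\ref{lem:counts} gives $\pi\le2\bar\pi_t$. Also $\Eb F=0$, and $\norm F_{L_{2\ell}}\le C\ell^{-3/2}$ because $|w|\le4\ell^{-2}$. We have
\[
 \int\frac{|\rho_z-\rho_y|^2}{\rho_y}=\Eb|F|^2\one_\Omega+\frac{|\Eb F\one_{\Omega^c}|^2}{1-\pi},
\]
where the last term is absent if $\mathcal I=\varnothing$. If $\pi\le1/2$, this is at most $2\Eb|F|^2\one_\Omega$, since $\Eb F\one_{\Omega^c}=-\Eb F\one_\Omega$. If $\pi>1/2$, it is at most $\Eb|F|^2$. By H\"older's inequality, in either case it is at most
\[
 2\norm F_{L_{2\ell}}^2\,\pi^{1-1/\ell}\le C\ell^{-3}(\pi+e^{-\ell})\le b_t^2:=\frac{\bar\pi_t+1/p}{128}\le\frac1{64}.
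\]
Apply Lemma~\ref{lem:window} to each group, with $\eta\le|\Phi(v)-\Phi(v')|+3^{-\ell}$. The groups are independent, so their joint distance is at most the sum of their distances. By Cauchy--Schwarz, $\sum_tb_t\sqrt{m_t}\le(7\ell/h)^{1/2}(2\bar k+1)^{1/2}\le(\ell/\sigma)^C\sqrt k$. The minimum with $1$ may be inserted because $d_k\le1$.
\end{proof}

\begin{lemma}\label{lem:product}
Let $Y,Y'\in\Real^m$ each have iid coordinates. Suppose that $f:\Real\to[-1,1]$ satisfies $|\Eb f(Y(1))|=a>0$ and $\Eb f(Y'(1))=0$. Then $d_m(Y,Y')\ge c\min\{1,a\sqrt m\}$.
\end{lemma}

\begin{proof}
Put $\theta=\min\{m^{-1/2},(ma)^{-1}\}$ and $T(y)={\rm Im}\prod_j\{1+\mathrm i\theta f(y(j))\}$. The function $T$ is permutation invariant, $|T|\le\sqrt e$, and $\Eb T(Y')=0$. Since $m\theta a\le1$,
\[
 |\Eb T(Y)|\ge\sin\{m\arctan(\theta a)\}\ge\tfrac12m\theta a=\tfrac12\min\{1,a\sqrt m\}.\qedhere
\]
\end{proof}

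\end{document}
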